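\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\BX}{\mathbb B_X}
\newcommand{\To}{\rightrightarrows}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily A short proof of Yao's sum theorem\\
for maximal monotone operators of type (FPV)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Yao proved that two maximal monotone operators $A$ and $B$ on a real Banach
space have a maximal monotone sum when $\dom A$ meets $\inte\dom B$, the
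operator $A+N_{\overline{\dom B}}$ is of type (FPV), and
$\dom A\cap\overline{\dom B}\subseteq\dom B$.

We derive this theorem from the Hahn--Banach theorem and the local boundedness
of monotone operators alone. The (FPV) property is applied once, on a truncated
cone. No case distinctions, compactness arguments or results on representative
functions are needed.
\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space, with dual $X^*$, pairing
$\scal{\cdot}{\cdot}$ and open unit ball $\BX$. An operator
$A\colon X\To X^*$ has \emph{graph} $\gra A=\{(x,x^*)\mid x^*\in Ax\}$ and
\emph{domain} $\dom A=\{x\mid Ax\neq\varnothing\}$. Operators are added
pointwise. A pair $(z,z^*)$ is \emph{monotonically related} to a set
$G\subseteq X\times X^*$ when
\[
\scal{x-z}{x^*-z^*}\geq0,\quad\forall (x,x^*)\in G.
\]
The operator $A$ is \emph{monotone} when all pairs in $\gra A$ are
monotonically related to $\gra A$, and \emph{maximal monotone} when these are
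exactly the pairs so related. A maximal monotone $A$ is \emph{of type (FPV)}
when, for each open convex set $U$ that meets $\dom A$, every pair in
$U\times X^*$ that is monotonically related to $\gra A\cap(U\times X^*)$
belongs to $\gra A$. For $C\subseteq X$, we write $\inte C$ and $\overline C$
for the norm interior and closure. The \emph{normal cone} $N_C(x)$ is
$\{x^*\mid\scal{c-x}{x^*}\leq0\ \forall c\in C\}$ for $x\in C$, and is empty
for $x\notin C$.

In a reflexive space, the sum of maximal monotone operators $A$ and $B$ is
maximal monotone as soon as $\dom A\cap\inte\dom B\neq\varnothing$
(Rockafellar \cite[Theorem~1]{Rock70}). The nonreflexive case was open for
more than fifty years, and counterexamples have now been given by Yang
\cite{Yang} and Bo\c{t} \cite{Bot}. On the positive side, Yao
\cite[Theorem~3.4]{Yao11} showed that the conclusion holds in every Banach
space if, in addition, $A+N_{\overline{\dom B}}$ is of type (FPV) and
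$\dom A\cap\overline{\dom B}\subseteq\dom B$. Voisei \cite{Voi10} had earlier
treated sums of (FPV) operators and normal cones. Borwein and Yao \cite{BY}
later treated (FPV) operators with star-shaped domains, and Yao
\cite[Theorem~3.2]{Yao14} used their work to remove the domain inclusion.
These four papers all estimate the Fitzpatrick function \cite{Fitz} of the sum
and then invoke a maximality criterion of Voisei \cite{Voi08}. Verona and
Verona \cite{VV} also give a sum theorem, with a relatively short proof built
on ideas of their own and of Yao. We know that paper only from its abstract
and keywords, which include the Fitzpatrick function.

Our purpose is to give a short and elementary proof of
\cite[Theorem~3.4]{Yao11}, which is Theorem~\ref{t:main} below. The arguments
in \cite{Voi10,Yao11,BY,Yao14} rest on applying the (FPV) property to a
sequence of shrinking neighbourhoods of a segment and then analysing weak*
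limits. We apply it to one truncated cone, on which monotonicity allows $B$ to
be replaced by a single constant functional. To our knowledge this step is new.
The overall two-step plan is still Voisei's, but we prove the case of his
criterion that we need, by one separation in $X\times\RR$.

Section~\ref{s:aux} contains the tools, including that criterion.
Section~\ref{s:main} contains the cone argument and the main theorem. It ends
with a supplement, not needed for the main theorem, which recovers the
extension in \cite{Yao14}.

\section{Auxiliary Results}\label{s:aux}

The proof of Theorem~\ref{t:main} quotes just one result about monotone
operators.

\begin{fact}[Local boundedness]\label{f:bdd}
\emph{(See \cite[Theorem~2.28]{Phelps}.)}
If $B\colon X\To X^*$ is monotone and $x_0\in\inte\dom B$, then there are an
open ball $V\subseteq\dom B$ centred at $x_0$ and a constant $K>0$ such that
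$\|y^*\|\leq K$ whenever $y\in V$ and $y^*\in By$.
\end{fact}

For $A\colon X\To X^*$, we abbreviate
\[
m_A(z,z^*)=\inf_{(x,x^*)\in\gra A}\scal{x-z}{x^*-z^*}.
\]
(This is the pairing minus the Fitzpatrick function of $A$, but it serves only
as notation.) If $A$ is maximal monotone, then by definition
\begin{equation}\label{e:max}
m_A=0\ \text{on $\gra A$}\quad\text{and}\quad m_A<0\ \text{off $\gra A$}.
\end{equation}
If $T$ is of type (FPV), $U$ is an open convex set that meets $\dom T$, and
$(p,p^*)\in U\times X^*$, then
\begin{equation}\label{e:fpv}
\scal{x-p}{x^*-p^*}\leq0\quad\text{for some $(x,x^*)\in\gra T$ with $x\in U$}.
\end{equation}
Indeed, take $(x,x^*)=(p,p^*)$ if this pair lies in $\gra T$, and use the
definition otherwise. Finally, expanding both sides verifies, for $s\in\RR$,
the identity
\begin{equation}\label{e:id}
\scal{x-sv}{x^*-sv^*}
=(1-s)\scal{x}{x^*}+s\scal{x-v}{x^*-v^*}-s(1-s)\scal{v}{v^*}.
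\end{equation}

The next lemma is a special case of Voisei's criterion
\cite[Theorem~3.4 and Corollary~5.6]{Voi08}; see also
\cite[Theorem~24.1(b)]{Simons}. We give a direct proof.

\begin{lemma}[Voisei]\label{l:sep}
Let $A,B\colon X\To X^*$ be maximal monotone. If
$\dom A\cap\inte\dom B\neq\varnothing$ and $m_{A+B}\leq0$ on $X\times X^*$,
then $A+B$ is maximal monotone.
\end{lemma}

\begin{proof}
The sum is monotone. Let $(z,z^*)$ be monotonically related to $\gra(A+B)$.
Replacing $A$ by $A(\cdot+z)-z^*$ and $B$ by $B(\cdot+z)$, we may suppose that
$(z,z^*)=(0,0)$. Thus $\scal{x}{x^*}\geq0$ on $\gra(A+B)$, and we must show
that $0\in A0+B0$. Let $S\subseteq X\times\RR$ be the convex hull of the points
\[
\big(b-a,\ \scal{a}{a^*}+\scal{b}{b^*}+r\big),
\qquad (a,a^*)\in\gra A,\ (b,b^*)\in\gra B,\ r>0.
\]

We claim that $(0,0)\notin S$. Otherwise there are finitely many
$(a_i,a_i^*)\in\gra A$, $(b_i,b_i^*)\in\gra B$ and weights $\lambda_i\geq0$
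with sum $1$ such that
\[
v:=\sum_i\lambda_ia_i=\sum_i\lambda_ib_i
\quad\text{and}\quad
\gamma:=\sum_i\lambda_i\big(\scal{a_i}{a_i^*}+\scal{b_i}{b_i^*}\big)<0.
\]
Put $v^*=\sum_i\lambda_i(a_i^*+b_i^*)$. If $x^*=a^*+b^*$ with $a^*\in Ax$ and
$b^*\in Bx$, then monotonicity gives
\begin{align*}
0&\leq\sum_i\lambda_i\big(\scal{x-a_i}{a^*-a_i^*}+\scal{x-b_i}{b^*-b_i^*}\big)\\
&=\scal{x-v}{x^*-v^*}-\scal{v}{v^*}+\gamma.
\end{align*}
So \eqref{e:id} yields
$m_{A+B}(sv,sv^*)\geq s\big(s\scal{v}{v^*}-\gamma\big)>0$ for small $s>0$.
This contradicts the hypothesis and proves the claim.

Fix $(a,a^*)\in\gra A$ with $a\in\inte\dom B$ and let $b$ vary near $a$.
Fact~\ref{f:bdd} shows that
$S\supseteq\delta\BX\times\left]M,+\infty\right[$ for some $\delta,M>0$. By the
separation theorem, there is a nonzero $(y^*,\alpha)\in X^*\times\RR$ with
$\scal{u}{y^*}\leq\alpha\rho$ for all $(u,\rho)\in S$. In particular
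$\delta\|y^*\|\leq\alpha M$, so $\alpha>0$, and we normalize to $\alpha=1$.
Letting $r\downarrow0$, we obtain
\[
\scal{a}{a^*+y^*}+\scal{b}{b^*-y^*}\geq0,
\quad\forall(a,a^*)\in\gra A,\ \forall(b,b^*)\in\gra B.
\]
That is, $m_A(0,-y^*)+m_B(0,y^*)\geq0$. By \eqref{e:max}, $-y^*\in A0$ and
$y^*\in B0$.
\end{proof}

The remaining two facts are used only in the supplement,
Theorem~\ref{t:ext}.

\begin{fact}[Rockafellar]\label{f:rock}
\emph{(See \cite[Theorem~1]{Rock69}.)}
If $B\colon X\To X^*$ is maximal monotone and $\inte\dom B\neq\varnothing$,
then $\overline{\dom B}$ is convex and its interior is $\inte\dom B$.
\end{fact}

\begin{fact}[Simons]\label{f:simons}
\emph{(See \cite[Theorem~44.2]{Simons}.)}
If $T\colon X\To X^*$ is of type (FPV), then $\overline{\dom T}$ is convex.
\end{fact}

\section{Main Result}\label{s:main}

We begin with the cone argument.

\begin{proposition}\label{p:cone}
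Let $T\colon X\To X^*$ be of type (FPV) and let $B\colon X\To X^*$ be monotone.
If $\dom T\cap\inte\dom B\neq\varnothing$ and $\dom T\subseteq\dom B$, then
$m_{T+B}\leq0$ on $X\times X^*$.
\end{proposition}

\begin{proof}
The hypotheses are unchanged by the translation used in Lemma~\ref{l:sep}, so
it is enough to prove that $m_{T+B}(0,0)\leq0$. Suppose instead that, for some
$\varepsilon>0$,
\begin{equation}\label{e:eps}
\scal{x}{x^*+b^*}\geq\varepsilon
\quad\text{whenever $x^*\in Tx$ and $b^*\in Bx$}.
\end{equation}
Fix $(x_0,x_0^*)\in\gra T$ with $x_0\in\inte\dom B$, and take $V$ and $K$ from
Fact~\ref{f:bdd}. By \eqref{e:eps}, $x_0\neq0$, so some $u^*\in X^*$ satisfies
$\scal{x_0}{u^*}>K\|x_0\|$. Shrink the ball $V$ until
$\scal{y}{u^*}\geq K\|y\|$ for all $y\in V$. The truncated cone
\[
U=\{ty\mid 0<t<1,\ y\in V\}
\]
is open and convex, and it contains $sx_0$ for $0<s\leq1$. In particular, it
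meets $\dom T$.

Let $(x,x^*)\in\gra T$ with $x\in U$, say $x=ty$ with $0<t<1$ and $y\in V$.
Both $x$ and $y$ lie in $\dom B$; pick $b^*\in Bx$ and $y^*\in By$. Since
$y-x$ is a positive multiple of $x$, the monotonicity of $B$ gives
\begin{equation}\label{e:ray}
\scal{x}{b^*}\leq\scal{x}{y^*}\leq K\|x\|\leq\scal{x}{u^*}.
\end{equation}
Hence $\scal{x}{x^*+u^*}\geq\varepsilon$ by \eqref{e:eps}. Now apply
\eqref{e:id} to the pairs $(x,x^*+u^*)$ and $(v,v^*)=(x_0,x_0^*+u^*)$. As $T$
is monotone, we get, for $0<s<1$,
\[
\scal{x-sx_0}{x^*-(sv^*-u^*)}
\geq(1-s)\big(\varepsilon-s\scal{x_0}{v^*}\big).
\]
The right side does not depend on $(x,x^*)$ and is positive for small $s$.
This contradicts \eqref{e:fpv} with $(p,p^*)=(sx_0,\,sv^*-u^*)$.
\end{proof}

Yao's theorem now follows.

\begin{theorem}[Main Result]\label{t:main}
\emph{(See \cite[Theorem~3.4]{Yao11}.)}
Suppose that the maximal monotone operators $A,B\colon X\To X^*$ satisfy
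\[
\dom A\cap\inte\dom B\neq\varnothing
\quad\text{and}\quad
\dom A\cap\overline{\dom B}\subseteq\dom B.
\]
If $A+N_{\overline{\dom B}}$ is maximal monotone of type (FPV), then $A+B$ is
maximal monotone.
\end{theorem}

\begin{proof}
Put $C=\overline{\dom B}$ and $T=A+N_C$. The operator $N_C$ is monotone and
$0\in N_C(x)$ for $x\in C$. So $B+N_C$ is a monotone extension of $B$, and
therefore equals $B$. Hence $T+B=A+B$. The set $\dom T=\dom A\cap C$ meets
$\inte\dom B$ and lies in $\dom B$. Proposition~\ref{p:cone} gives
$m_{T+B}\leq0$, and Lemma~\ref{l:sep}, applied to $T$ and $B$, completes the
proof.
\end{proof}

\begin{corollary}[Yao]
\emph{(See \cite[Corollary~3.6]{Yao11}.)}
If $A\colon X\To X^*$ is of type (FPV) and $B\colon X\To X^*$ is maximal
monotone with $\dom B=X$, then $A+B$ is maximal monotone.
\end{corollary}

\begin{proof}
Here $A+N_{\overline{\dom B}}=A$, so Theorem~\ref{t:main} applies.
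\end{proof}

\begin{remark}
In \cite{Yao11}, the inequality $m_{A+B}\leq0$ is reached in two stages. First
the closure of the projected domain of the Fitzpatrick function of $A+B$ is
determined, through three cases and the Banach--Alaoglu theorem. A second
limiting argument with the (FPV) property follows, which also needs Simons'
description of $\inte\dom B$. Proposition~\ref{p:cone} replaces both stages.

Two of our ingredients are old. Sliding a pair towards a point of the graph,
as we do with \eqref{e:id}, is done in \cite{Voi10,Yao11,BY} through the
convexity of the Fitzpatrick function. Estimating $B$ by comparison with its
values near an interior point is also standard; see \cite[Fact~2.7]{BY}. The
saving comes from the shape of $U$, which makes the one bound \eqref{e:ray}
valid however large $\|b^*\|$ may be.
\end{remark}

We close by showing that the same cone yields Yao's later theorem, in which the
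domain inclusion is dropped. The additional step is a condensed form of the
boundary argument in \cite[Proposition~3.2]{BY} and
\cite[Proposition~3.1]{Yao14}.

\begin{theorem}[Yao]\label{t:ext}
\emph{(See \cite[Theorem~3.2]{Yao14}.)}
Theorem~\ref{t:main} remains true without the hypothesis
$\dom A\cap\overline{\dom B}\subseteq\dom B$.
\end{theorem}

\begin{proof}
Define $T$ as before; now we know only that
$\dom T\subseteq\overline{\dom B}$. The proof of Proposition~\ref{p:cone} used
the inclusion $\dom T\subseteq\dom B$ only at points of $U$. So we keep the
notation of that proof, assume \eqref{e:eps}, and show that $w\in\dom B$
whenever $(w,w^*)\in\gra T$ and $w\in U$.

Choose $\theta\in\left]0,1\right[$ with $\theta x_0\in V$, and a sequence
$t_n\to0$ in $\left]0,1\right[$. The open convex set $W_n=(1-t_n)w+t_nV$ lies
in $\dom B$ by Fact~\ref{f:rock}. It meets $\dom T$, because its point
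$(1-t_n)w+t_nx_0$ belongs to $\overline{\dom T}$ by Fact~\ref{f:simons}. It
also contains $p_n=(1-t_n)w+t_n\theta x_0$. By \eqref{e:fpv}, there is
$(a_n,a_n^*)\in\gra T$ with $a_n\in W_n$ and
$\scal{a_n-p_n}{a_n^*-w^*}\leq0$. Since
\[
a_n-p_n=(1-t_n)(a_n-w)+t_n\theta(a_n-x_0)+t_n(1-\theta)a_n,
\]
the monotonicity of $T$ gives
\[
(1-\theta)\scal{a_n}{a_n^*-w^*}\leq\theta\scal{a_n-x_0}{w^*-x_0^*}.
\]
As $a_n\to w$, the numbers $\scal{a_n}{a_n^*}$ have an upper bound $L$. Pick
$b_n^*\in Ba_n$. Then $\scal{a_n}{b_n^*}\geq-L$ by \eqref{e:eps}.

Because $w\in U$, there are $\kappa,\delta>0$ such that
$(1+\kappa)a_n+\delta\BX\subseteq V$ for all large $n$. For such $n$ and all
$h\in\delta\BX$, the monotonicity of $B$ gives
$\scal{\kappa a_n+h}{b_n^*}\leq K\|\kappa a_n+h\|$. Therefore
\[
\delta\|b_n^*\|\leq K(\kappa\|a_n\|+\delta)+\kappa L.
\]
Thus $(b_n^*)$ is bounded and has a weak* cluster point $b^*$. Since
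$a_n\to w$ in norm, $(w,b^*)$ is monotonically related to $\gra B$. By
maximality, $w\in\dom B$.
\end{proof}

\end{document}
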